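# State-free Reinforcement Learning at an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-free learner is told nothing about the state space, and its regret may depend only on the reachable states. Chen, Pacchiano and Zhang (2024) showed that any algorithm for episodic MDPs can be made state-free at the price of a factor $\sqrt S$ in regret, where $S$ is the number of reachable states. We remove this factor. Our black-box reduction adds only $\tilde O(H\sqrt{SAT})$ to the regret of the base algorithm, which is the order of the minimax lower bound. In particular, adversarial MDPs with bandit feedback can be learned state-free at the minimax rate $\tilde O(H\sqrt{SAT})$, improving on $\tilde O(HS\sqrt{AT})$. The reduction can also compete with every finite truncation of a possibly infinite state space. Its main component finds, in $\tilde O(SA/\alpha)$ episodes, a set of states that no policy leaves with probability above $\alpha$. This number of episodes is optimal up to logarithms.

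## 1 Introduction

Tabular reinforcement learning (RL) algorithms usually take the state space as an input and pay for its size. Chen, Pacchiano and Zhang (2024), hereafter CPZ, proposed to drop this input and to pay only for the set $\mathcal S^\Pi$ of reachable states.

Their main result (Theorem 5.2) is a reduction called SF-RL. Suppose that a base algorithm has regret $c(S)\sqrt T$ on MDPs with $S$ known states. Let $\mathcal S^{\Pi,\epsilon}$ be the set of states that can be reached with probability above $\epsilon$. Then SF-RL has regret

$$
\tilde O\Big(c(|\mathcal S^{\Pi,\epsilon}|+H)\sqrt{|\mathcal S^{\Pi,\epsilon}|\,T}+\epsilon H|\mathcal S^\Pi|T\Big). \tag{1}
$$

The factor $\sqrt{|\mathcal S^{\Pi,\epsilon}|}$ arises because each new state triggers a restart. CPZ avoid it for one base algorithm, UOB-REPS, by redesigning its confidence sets.

Since then, the minimax regret of adversarial MDPs with a *known* state space has been shown to be $\tilde\Theta(H\sqrt{SAT})$ (Li and Tsuchiya, 2026; Zhang, 2026). This improves on UOB-REPS by $\sqrt S$, which is exactly what (1) loses. The progress therefore does not carry over to state-free learning through SF-RL.

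We show that no multiplicative loss is needed.

1. **An additive reduction.** We delete the factor $\sqrt{|\mathcal S^{\Pi,\epsilon}|}$ from (1) for every base algorithm. The cost is an additive term $\tilde O(H\sqrt{|\mathcal S^{\Pi,\epsilon}|AT})$, with no additional burn-in. The result covers stochastic, oblivious and adaptive losses.
2. **No threshold to tune.** Given the regret bound of the base algorithm, the reduction competes with all finite sets $U$ of states at once. The states outside $U$ are charged only through the probability of leaving $U$, and there may be infinitely many of them.
3. **Near-optimal state discovery.** Both results rest on an exploration routine whose sample complexity is linear in the number of states and has no further dependence on the horizon.

| State-free method | Regret |
|---|---|
| SF-RL with any base algorithm (CPZ, Theorem 5.2) | $c(S+H)\sqrt{ST}$ |
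| SF-RL with modified UOB-REPS (CPZ, Theorem 6.2) | $HS\sqrt{AT}$ |
| **Theorem 5.2 below**, with any base algorithm | $c(S+H)\sqrt T+H\sqrt{SAT}$ |
| **Corollary 5.3 below**, oblivious adversary | $H\sqrt{SAT}$ |
| Lower bound, even with known states | $H\sqrt{SAT}$ |

*Here $S=|\mathcal S^\Pi|$. Logarithms and lower-order terms are omitted.*

Sections 2 and 3 review earlier work and fix the model. Section 4 explains the obstacle. Section 5 gives the reduction, and Section 6 gives the discovery routine behind it.

## 2 Related Works

**Unknown state spaces:** The problem is due to CPZ. We also take from them the pruned MDP of Section 5 and the rule of admitting a state only after enough visits. Merging unknown states into an absorbing state is an older idea, used for example in R-max (Brafman and Tennenholtz, 2002). For stochastic losses, CPZ also make UCBVI state-free by changing its bonus. Unknown state spaces appear, with different objectives, in autonomous exploration (Chen et al., 2023) and in MDPs with growing awareness (Zhu et al., 2025).

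**Adversarial MDPs:** With bandit feedback and unknown transitions, UOB-REPS has regret $\tilde O(HS\sqrt{AT})$ (Jin et al., 2020a). The lower bound is $\Omega(H\sqrt{SAT})$, already for stochastic losses (Jin et al., 2018; Domingues et al., 2021). Kulkarni et al. (2026) obtained the optimal dependence on $S$. Li and Tsuchiya (2026) and Zhang (2026) then matched the lower bound in all parameters. These results are stated for a given finite state space.

**Exploration without rewards:** Reward-free methods construct policies that cover all significant states of a known state space (Jin et al., 2020b). The recent construction of Ridel and Cohen (2026) uses a number of episodes quadratic in the number of states, which would cost us the same factor $\sqrt S$ again. We ask only for a set of states and obtain a linear bound. A one-step relative of our task is the discovery problem of Bubeck et al. (2013).

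**Techniques we build on:** Bonuses of order one over the count were used by Ménard et al. (2021) and Lee and Oh (2025). Lemma 6.3 adapts the "profile" argument of Zhang et al. (2023), combined with sample compression (Littlestone and Warmuth, 1986). Lemma 6.2 uses a principle from adaptive data analysis: a holdout set stays valid as long as it reveals few bits (Dwork et al., 2015; Blum and Hardt, 2015). To our knowledge, using such holdouts to decide which exploration bonuses to enlarge is new.

## 3 Problem Formulation

**Markov decision process:** The state space $\mathcal S$ is a disjoint union of finite or countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Every episode ends in a terminal state $s_{H+1}\notin\mathcal S$. Numbers of states are always totals over the layers. The action set $\mathcal A$ has size $A$. Each pair $z=(s,a)$ has an unknown distribution $P_z$ on the next layer.

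As in Algorithm 1 of CPZ, policies are assembled state by state. Thus $\Pi=\prod_s\Pi(s)$, where $\Pi(s)\subseteq\Delta(\mathcal A)$ is nonempty, compact, and available to the learner once it is at $s$. The main case is $\Pi(s)=\Delta(\mathcal A)$. We fix a default element of each $\Pi(s)$.

In episode $t$ the learner plays $\pi_t\in\Pi$. It sees its trajectory and the values of $\ell_t:\mathcal S\times\mathcal A\to[0,1]$ along it. With $\ell_t(\pi)=\mathbb E^\pi\sum_{h=1}^H\ell_t(s_h,a_h)$, the regret is

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\ell_t(\pi_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).
$$

Our reduction works in each of three loss models:

- *Stochastic* losses are i.i.d. Here the regret may also be measured with the mean loss.
- *Oblivious* losses are fixed in advance.
- *Adaptive* losses may depend on earlier policies and trajectories, and on the adversary's own randomness.

**Reachability and escape:** Let $q^\pi(s)$ be the probability that $\pi$ visits $s$. Define

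$$
\mathcal S^{\Pi,\epsilon}=\Big\{s:\sup_{\pi\in\Pi}q^\pi(s)>\epsilon\Big\},\qquad \mathcal S^\Pi=\mathcal S^{\Pi,0}.
$$

The *escape probability* of a set $U\subseteq\mathcal S$ is

$$
\mathrm{esc}(U)=\sup_{\pi\in\Pi}\mathbb P^\pi(s_h\notin U\text{ for some }h\le H).
$$

A trajectory *exits $U$ at $s$* if $s$ is its first nonterminal state outside $U$. When $\mathcal S^\Pi$ is finite, a union bound gives

$$
\mathrm{esc}(\mathcal S^{\Pi,\epsilon})\le\epsilon\,|\mathcal S^\Pi\setminus\mathcal S^{\Pi,\epsilon}|. \tag{2}
$$

**State-free RL:** The learner knows $\mathcal A$ and $H$, and it recognizes a state that it has seen before. It receives no list of states and no bound on their number.

## 4 Technical challenges

This section motivates the construction. The later proofs do not rely on it.

A black-box guarantee concerns one fixed MDP, so it need not survive the arrival of a new state. If $S$ states arrive at evenly spaced times and each causes a restart, the guarantees add up to $S\cdot c\sqrt{T/S}=c\sqrt{ST}$.

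We will instead fix the set of states before the base algorithm starts. Suppose that $C/\alpha$ episodes suffice to find a set $\mathcal K$ with $\mathrm{esc}(\mathcal K)\le\alpha$. Finding it costs regret $HC/\alpha$, and ignoring its complement costs $\alpha HT$. The best $\alpha$ gives a total of order $H\sqrt{CT}$. To stay at the minimax rate we need $C=\tilde O(SA)$, with no spare factor of $S$ or $H$. No smaller order is possible.

**Proposition 4.1.** *Let $A\ge2$, $\alpha\in(0,1/2]$ and $S=2^{d+1}+1$ for an integer $d\ge0$. Suppose that a procedure plays $n$ episodes and, on every MDP with $S$ states, outputs with probability at least $1/2$ a set $\mathcal K$ of visited states with $\mathrm{esc}(\mathcal K)\le\alpha$. Then $n\ge(S-1)A/(8\alpha)$.*

Finding every state that is reachable with probability $\alpha$ is not enough. A policy might reach $S/2$ other states, each with probability $\alpha/2$. Lowering the threshold to $\alpha/S$ repairs this, but leads to $C\approx S^2A$.

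A more direct plan is to maximize an optimistic estimate of the escape probability. The difficulty is that $\mathcal K$ depends on the data, so even the *true* escape values depend on the samples used to estimate them. A union bound over the possible sets $\mathcal K$ puts $S/m$ into the bonus of every pair with $m$ samples. This again gives $S^2A$.

We will see that although one pair may need a bonus that large, the numerators needed by *all* pairs sum to only $\tilde O(SA)$. The learner does not know which pairs need the large bonuses. It finds them with a second, independent sample.

## 5 Black-box reduction without restarts

For a finite set $\mathcal K\ni s_1$, the *pruned MDP* $\mathcal M_{\mathcal K}$ has states $\mathcal K\cup\{s_2^\bot,\dots,s_H^\bot\}$. Transitions into $\mathcal S_h\setminus\mathcal K$ are redirected to $s_h^\bot$. From there the process passes through the remaining auxiliary states, at zero loss, whatever actions are taken. All action distributions are allowed at auxiliary states.

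To *run an algorithm ALG on $\mathcal M_{\mathcal K}$*, we play its policy on $\mathcal K$ and the default elsewhere. We report the true trajectory until it exits $\mathcal K$. From then on we report auxiliary states, actions drawn from ALG's policy, and zero losses.

**Assumption 5.1.** ALG receives $T$, $\delta$, a layered state space with at most $S$ states, and the policy class on it. For each $T'\le T$, with probability at least $1-\delta$, its regret over the first $T'$ episodes in the given loss model is at most $R(S,T,\delta)$. The function $R\ge0$ is nondecreasing in $S$ and may also depend on $A$ and $H$.

The assumption of CPZ implies this one with $R=reg(S,A,H,\log(HSAT/\delta))\sqrt T$. For adversarial losses a guarantee at $T'=T$ is enough, since the adversary may set all losses after $T'$ to zero.

Algorithm 1 calls the routine $\mathrm{Discover}(N,\alpha,L)$ of Section 6. That routine looks for a set of at most $2N$ states with escape probability at most $\alpha$. The input $b$ specifies how much we charge for handing a given number of states to ALG.

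> **Algorithm 1: Discover, then learn**
>
> **Input:** $\mathcal A$, $H$, $T$, $\delta\in(0,1)$, ALG, and a nondecreasing price $b:\mathbb N\to[0,\infty)$.
>
> Set $L=\lceil70+8\log(2T/\delta)\rceil$, $\theta=10^6AL^3$ and
> $$\phi(N)=\sqrt{18\theta N/T}+b(2N)/(HT).$$
>
> For $\alpha=2^{-\lceil\log_2T\rceil},\dots,\frac14,\frac12,1$, skipping values below $\phi(1)$:
>
> 1. Let $N_\alpha=\max\{N:\phi(N)\le\alpha\}$ and call $\mathrm{Discover}(N_\alpha,\alpha,L)$.
> 2. If the call returns a set $\mathcal K$, run ALG on $\mathcal M_{\mathcal K}$ with parameters $(T,\delta/2)$ for all remaining episodes.
>
> If no call returns a set, play the default policy. In every case, stop after $T$ episodes.

**Theorem 5.2.** *Let ALG satisfy Assumption 5.1. Write $R(S)=R(S,T,\delta/2)$ and $\iota=\log(2T/\delta)$. For each $T'\le T$, Algorithm 1 has the following guarantees with probability at least $1-\delta$. All hidden constants are absolute.*

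*(a) Let $\mathcal S^\Pi$ be finite, $\epsilon\in[0,1)$ and $b(N)=10\epsilon HTN$. Then*

$$
\mathrm{Reg}(T')\le R\big(|\mathcal S^{\Pi,\epsilon}|+H\big)+O\Big(H\sqrt{|\mathcal S^{\Pi,\epsilon}|AT\iota^3}+\epsilon H|\mathcal S^\Pi|T\Big).
$$

*(b) Let $b(N)=R(N+H)$. Then, simultaneously for all finite nonempty $U\subseteq\mathcal S$,*

$$
\mathrm{Reg}(T')\le 8R\big(2|U|+H\big)+O\Big(H\sqrt{|U|AT\iota^3}+HT\,\mathrm{esc}(U)\Big).
$$

Part (a) is the direct counterpart of (1), and it does not require knowing $R$. For the class of all policies, the term $H\sqrt{|\mathcal S^{\Pi,\epsilon}|AT}$ has the order of the minimax lower bound. In the parameter range of that lower bound, it is therefore dominated by the first term up to logarithms, whatever ALG is.

Part (b) has no parameter $\epsilon$. By (2), it competes with every choice of $\epsilon$. It also applies when $\mathcal S^\Pi$ is infinite and (1) is vacuous.

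Li and Tsuchiya (2026) prove the following for oblivious losses, the class of all policies, and $S$ known states. With probability at least $1-11\delta$, their algorithm has regret

$$
O\Big(H\sqrt{SAT}\,\log^2\frac{SAT}{\delta}+H^2S^3A^2\max\{SA,H^2\}\log\frac{SA}{\delta}\Big). \tag{3}
$$

Apply part (a) to this algorithm with $\epsilon=0$, and note that $H\le|\mathcal S^\Pi|$. Our additive term is absorbed by the first term of (3), which gives the next result.

**Corollary 5.3.** *For oblivious losses, the class of all policies and $\delta\le1/2$, there is a state-free algorithm whose regret is bounded by (3) with $S=|\mathcal S^\Pi|$, with probability at least $1-\delta$.*

The last term of part (b) is also necessary.

**Proposition 5.4.** *Let $H\ge3$, $A\ge2$, $T\ge1$ and $\rho\in[0,1]$. For every learner there is a finite MDP with a fixed loss function, and a set $U$ with $|U|\le2H$ and $\mathrm{esc}(U)=\rho$, such that $\mathbb E\,\mathrm{Reg}(T)\ge\rho(H-2)T/4$.*

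**Proof of Theorem 5.2.** We use two ingredients. The first is the simulation property of the pruned MDP, essentially as in CPZ. It is proved in Appendix B.

**Lemma 5.5.** *When ALG is run on $\mathcal M_{\mathcal K}$, its observations are those of an interaction with $\mathcal M_{\mathcal K}$ in the same loss model. If $\ell_t^\bot(\pi)$ denotes the expected loss of $\pi\in\Pi$ in $\mathcal M_{\mathcal K}$, then*
$$0\le\ell_t(\pi)-\ell_t^\bot(\pi)\le H\,\mathrm{esc}(\mathcal K).$$

The second ingredient is our main technical result. It is proved in Section 6.

**Theorem 5.6 (state discovery).** *Let $N\ge1$ be an integer, $\alpha\in(0,1]$ and $\delta\in(0,1)$. Let $L\ge\max\{70,\,4\log(NA/(\alpha\delta))\}$ be an integer, and put $\theta=10^6AL^3$. Then $\mathrm{Discover}(N,\alpha,L)$ plays at most $18N\theta/\alpha$ episodes, all with policies in $\Pi$. With probability at least $1-\delta$, both of the following hold.*

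*(i) If it returns a set $\mathcal K$, then $|\mathcal K|\le2N$, $\mathrm{esc}(\mathcal K)\le\alpha$ and $\mathcal K\subseteq\mathcal S^{\Pi,\alpha/(20N)}$.*

*(ii) If some set $U$ has $|U|\le N$ and $\mathrm{esc}(U)\le\alpha/40$, then it returns a set.*

Discover ignores the losses, so for the analysis we let its calls finish even if they pass episode $T$.

Since $\phi(N_\alpha)\le\alpha$, the call at level $\alpha$ uses at most $18N_\alpha\theta/\alpha\le\alpha T$ episodes. In particular $N_\alpha A/\alpha\le T$, so $L$ is large enough for Theorem 5.6 with failure probability $\delta/(2T)$. There are at most $\lceil\log_2T\rceil+1\le T$ calls. With probability at least $1-\delta/2$, all of them satisfy (i) and (ii). We work on this event.

**Bounding the successful level.** For a finite nonempty $U$, let

$$
\gamma=\max\{\phi(|U|),\,40\,\mathrm{esc}(U)\}.
$$

If $\gamma>1$, then $\mathrm{Reg}(T')\le HT\le\gamma HT$, which is enough for both parts below. Otherwise $1/T\le\gamma\le1$, so some level $\bar\alpha$ of the loop lies in $[\gamma,2\gamma)$. At that level $N_{\bar\alpha}\ge|U|$ and $\mathrm{esc}(U)\le\bar\alpha/40$. By (ii), a set $\mathcal K$ is returned at some level $\alpha\le\bar\alpha<2\gamma$.

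**Bounding the regret.** The calls up to level $\alpha$ use at most $2\alpha T$ episodes, each costing at most $H$. In every later episode, Lemma 5.5 and (i) give, for all $\pi\in\Pi$,

$$
\ell_t(\pi_t)-\ell_t(\pi)\le\ell_t^\bot(\pi_t)-\ell_t^\bot(\pi)+\alpha H.
$$

The set $\mathcal K$ and the number of remaining episodes are fixed when ALG starts. We may therefore apply Assumption 5.1 conditionally on the past. Outside a further event of probability $\delta/2$,

$$
\mathrm{Reg}(T')\le R(|\mathcal K|+H)+3\alpha HT. \tag{4}
$$

For (a), we have $\alpha\ge\phi(N_\alpha)\ge20\epsilon N_\alpha$, so (i) gives $\mathcal K\subseteq\mathcal S^{\Pi,\epsilon}$. Take $U=\mathcal S^{\Pi,\epsilon}$. By (2), $\gamma\le\sqrt{18\theta|U|/T}+40\epsilon|\mathcal S^\Pi|$. The claim follows from (4).

For (b), we have $R(|\mathcal K|+H)\le b(2N_\alpha)\le\alpha HT$. Hence (4) is at most

$$
8\gamma HT\le8R(2|U|+H)+8H\sqrt{18\theta|U|T}+320\,HT\,\mathrm{esc}(U).
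$$

The events we used do not depend on $U$. ∎

**Remark 5.7 (unknown $T$).** Run Algorithm 1 on consecutive blocks of length $2^j$, $j\ge0$, with failure probabilities $\delta/(2(j+1)^2)$. Regret is subadditive over blocks, and Theorem 5.2 covers the last, incomplete block. Under the assumption of CPZ, the bounds of part (a) sum geometrically. With $S=|\mathcal S^{\Pi,\epsilon}|$, the total is

$$
O\Big(reg\big(S+H,A,H,\log\tfrac{4H(S+H)AT^3}{\delta}\big)\sqrt T+H\sqrt{SAT\iota^3}+\epsilon H|\mathcal S^\Pi|T\Big).
$$

This version takes exactly the same inputs as SF-RL.

## 6 Near-optimal state discovery

For a distribution $p$ and a function $V$ with values in $[0,1]$, write $pV=\mathbb E_{s\sim p}V(s)$. Define the exponential means

$$
M_0(p,V)=pV,\qquad M_j(p,V)=\frac4j\log\mathbb E_{s\sim p}\,e^{jV(s)/4}\quad(j=1,2,3,4).
$$

They lie in $[0,1]$ and increase with $j$. The gap between consecutive means is at least a constant times the variance of $V$. It will absorb the square-root term of Bernstein's inequality.

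The routine maintains a set $\mathcal K$ of *known* states. A pair is known if its state is. Each known pair $z$ has a training list $X_z$ and a holdout list $Y_z$ of successor states. It also has a sample size $m_z$ and a bonus numerator $\beta_z$. We write $\hat P^X_z$ and $\hat P^Y_z$ for the empirical distributions of the *first $m_z$ entries* of the two lists. We have not tried to optimize the constants.

> **Algorithm 2: $\mathrm{Discover}(N,\alpha,L)$**
>
> Set $\theta=10^6AL^3$, $n=\lceil8N\theta/\alpha\rceil$, $\beta_0=300L^2$ and $\mathcal K=\{s_1\}$. Every pair starts with empty lists and $\beta_z=\beta_0$.
>
> For rounds $t=1,\dots,n$:
>
> 1. **Sample sizes.** For each known $z$, set $m_z=0$ if $|X_z|<10L$. Otherwise let $m_z$ be the largest power of two not exceeding $|X_z|/8$. If $|Y_z|<m_z$ for some $z$, return FAIL.
>
> 2. **Planning.** Set $V=1$ on $\mathcal S\setminus\mathcal K$ and $V(s_{H+1})=0$. Process the known states $s$ from layer $H$ down to layer 1. For each $z=(s,a)$ with $m_z=0$, set $Q(z)=1$. For each $z=(s,a)$ with $m_z>0$, keep doubling $\beta_z$ as long as the test
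> $$M_1(\hat P^Y_z,V)+\beta_0/m_z\le M_3(\hat P^X_z,V)+\beta_z/m_z \tag{5}$$
> fails, and then set
> $$Q(z)=\min\{1,\;M_3(\hat P^X_z,V)+\beta_z/m_z\}. \tag{6}$$
> Let $V(s)=\max_{p\in\Pi(s)}\sum_ap(a)Q(s,a)$, and let $\pi_t(\cdot|s)$ be a maximizer chosen by a fixed rule. Outside $\mathcal K$, let $\pi_t$ be the default.
>
> 3. **Stopping.** If $V(s_1)\le\alpha$, return $\mathcal K$.
>
> 4. **Sampling.** Play $\pi_t$ in a training episode and then in a holdout episode. For each pair $z$ visited before the episode exits $\mathcal K$, append the observed successor to $X_z$ or $Y_z$, respectively. This includes the transition to the exit state.
>
> 5. **Admission.** Suppose the training episode exits at $s$, and this is the $\theta$-th training exit at $s$. If $|\mathcal K|=2N$, return FAIL. Otherwise add $s$ to $\mathcal K$.
>
> After round $n$, return FAIL.

Each round makes one backward pass over at most $2N$ states. The holdout values never enter (6) directly. They affect planning only through the times at which $\beta_z$ doubles.

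Since $n\le9N\theta/\alpha$, the episode bound of Theorem 5.6 holds. Also, $e^{L/2}\ge9\cdot10^8L^3$ for $L\ge70$, and $e^{L/2}\ge(NA)^2/(\alpha\delta)$ by assumption. Multiplying these gives

$$
e^L\ge100NAn/\delta. \tag{7}
$$

For a list $x$ of length $m$ with empirical distribution $\hat p$, define the *discrepancy*

$$
D(x,p,V)=m\max_{0\le j\le3}\max\big\{0,\;M_j(p,V)-M_{j+1}(\hat p,V),\;M_j(\hat p,V)-M_{j+1}(p,V)\big\}.
$$

Thus we can pass between $p$ and $\hat p$, in either direction, by raising the index $j$ by one and paying $D/m$.

**Lemma 6.1.** *If $V$ is fixed and $x$ consists of $m$ independent draws from $p$, then $\mathbb P(D>100u)\le10e^{-u}$ for all $u\ge0$, and $\mathbb Ee^{D/200}\le11$. Changing one entry of any list changes $D$ by at most $2$.*

In Algorithm 2 the function $V$ depends on the samples. The next two lemmas handle this dependence. A subscript $t$ denotes the value of a variable just after Step 2 of round $t$.

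**Lemma 6.2 (every holdout list is accurate).** *With probability at least $1-20NAn\,e^{-L}$, for all rounds $t$ and all known pairs $z$ with $m_{z,t}>0$,*
$$D\big(Y_z(1{:}m_{z,t}),P_z,V_t\big)\le\beta_0.$$

**Lemma 6.3 (training lists are accurate in total).** *For a pair $z$ that becomes known, let $D_z$ be the maximum of $D(X_z(1{:}m_{z,t}),P_z,V_t)$ over rounds with $m_{z,t}>0$, or zero if there is no such round. With probability at least $1-e^{-L}$,*
$$\sum_zD_z\le1800NAL^2.$$

We also use a standard bound on counts.

**Lemma 6.4.** *Let $I_t\in\{0,1\}$ be adapted to a filtration, with conditional means $\mu_t$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-L}$:*
$$\sum_{t\le k}I_t\le2\sum_{t\le k}\mu_t+L,\qquad\qquad\sum_{t\le k}\mu_t\le2\sum_{t\le k}I_t+2L.$$

These four lemmas are proved in Appendices C and D.

**Proof of Theorem 5.6.** Let $p_t$ be the probability that $\pi_t$ exits $\mathcal K_t$. Let $q_t(z)$ be the probability that it visits $z$ before exiting. Both are taken to be zero in rounds in which no episodes are played. Put $F_t(z)=\sum_{\tau<t}q_\tau(z)$. If a set $U$ as in (ii) exists, fix one.

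We work on the events of Lemmas 6.2 and 6.3, together with the following events from Lemma 6.4.

- **(E1)** At the start of each round $t$, both $|X_z|$ and $|Y_z|$ lie in $[F_t(z)/2-L,\;2F_t(z)+L]$ for every known $z$. We index pairs by their action and by the order in which their state is admitted, so this takes $8NA$ inequalities.
- **(E2)** $\sum_tp_t$ is at most $2L$ plus twice the number of training exits.
- **(E3)** If $U$ has been fixed, at most $2n\,\mathrm{esc}(U)+L$ training exits occur at states outside $U$.
- **(E4)** For each $t_0\le n$: if the training episode of round $t_0$ exits at a state $s\notin\mathcal S^{\Pi,\alpha/(20N)}$, then at most $n\alpha/(10N)+L$ later training exits occur at $s$.

The total failure probability is at most $(20NAn+8NA+n+3)e^{-L}$, which is at most $\delta$ by (7).

**Proof of (i).** Step 5 ensures $|\mathcal K|\le2N$. Apply (E4) to the first training exit at a state outside $\mathcal S^{\Pi,\alpha/(20N)}$. Such a state has at most $1+0.9\theta+L<\theta$ training exits, so it is never admitted.

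For a known $z$ with $m=m_{z,t}>0$, Lemma 6.2 and (5) give

$$
P_zV_t\le M_1(\hat P_z^Y,V_t)+\frac{\beta_0}m\le M_3(\hat P_z^X,V_t)+\frac{\beta_{z,t}}m.
$$

Since also $P_zV_t\le1$, we have $Q_t(z)\ge P_zV_t$ for every known $z$. By backward induction, $V_t(s)$ is at least the probability that any given $\pi\in\Pi$ exits $\mathcal K_t$ when started at $s$. Hence $\mathrm{esc}(\mathcal K_t)\le V_t(s_1)$, which is at most $\alpha$ when the routine returns a set.

**Proof of (ii).** We rule out each of the three ways to fail.

*Step 1 does not fail.* If $|X_z|\ge10L$, then (E1) gives

$$
|Y_z|\ge\frac{|X_z|-L}4-L\ge\frac{|X_z|}8\ge m_z.
$$

*Step 5 does not fail.* By (E3), at most $9N\theta/20+L\le N\theta/2$ training exits occur outside $U$. So at most $N/2$ states outside $U$ collect $\theta$ exits. Since $s_1\in U$, at most $3N/2$ states ever qualify for $\mathcal K$, whereas failure requires $2N+1$.

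Each state of $U$ accounts for at most $\theta$ training exits. There are thus at most $3N\theta/2$ training exits in total, and (E2) gives

$$
\sum_tp_t\le3N\theta+2L\le4N\theta. \tag{8}
$$

*The loop does not run out.* We first bound the numerators. For a known $z$ with $m=m_{z,t}>0$,

$$
M_1(\hat P_z^Y,V_t)\le M_2(P_z,V_t)+\frac{\beta_0}m\le M_3(\hat P_z^X,V_t)+\frac{\beta_0+D_z}m.
$$

So (5) holds whenever $\beta_z\ge2\beta_0+D_z$. It follows that $\beta_{z,t}\le4\beta_0+2D_z$ in every round. Put $\Gamma_z=4\beta_0+3D_z$. By Lemma 6.3,

$$
\sum_z\Gamma_z\le2NA\cdot1200L^2+5400NAL^2=7800NAL^2. \tag{9}
$$

Let $w_t(z)=\min\{1,\Gamma_z/m_{z,t}\}$, with $w_t(z)=1$ if $m_{z,t}=0$. By (6) and the definition of $D_z$,

$$
Q_t(z)\le M_4(P_z,V_t)+w_t(z).
$$

The function $g(v)=e^v-1$ is increasing, convex and $e$-Lipschitz on $[0,1]$. It satisfies $g(M_4(p,V))=p\,g(V)$. By Jensen's inequality, every $s\in\mathcal K_t$ therefore has

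$$
g(V_t(s))\le\sum_a\pi_t(a|s)\Big[P_{(s,a)}\,g(V_t)+e\,w_t(s,a)\Big].
$$

Moreover, $g(V_t)$ equals $e-1$ on $\mathcal S\setminus\mathcal K_t$ and $0$ at the terminal state. Unrolling from $s_1$ gives

$$
V_t(s_1)\le g(V_t(s_1))\le(e-1)p_t+e\sum_zq_t(z)w_t(z). \tag{10}
$$

Note that no factor of $H$ appears in (10).

Next we check that $w_t(z)\le40\Gamma_z/(2+F_t(z))$. If $F_t(z)<22L$, the right side exceeds $1$. If $F_t(z)\ge22L$, then (E1) gives $|X_z|\ge\frac{10}{22}F_t(z)\ge10L$. In that case

$$
m_{z,t}>\frac{|X_z|}{16}\ge\frac{F_t(z)}{36}\ge\frac{2+F_t(z)}{40},
$$

as required. Since $q_t(z)\le1$, we also have

$$
\sum_t\frac{q_t(z)}{2+F_t(z)}\le\sum_t\frac{F_{t+1}(z)-F_t(z)}{1+F_{t+1}(z)}\le\log(1+n)\le L.
$$

Summing (10) over the rounds and using (8) and (9),

$$
\sum_tV_t(s_1)\le4(e-1)N\theta+40e\cdot7800\,NAL^3\le(4e-3)N\theta<8N\theta\le n\alpha.
$$

If all $n$ rounds had $V_t(s_1)>\alpha$, the left side would exceed $n\alpha$. So Step 3 returns a set. ∎

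## 7 Conclusion

Any episodic RL algorithm can be made state-free at an additive cost of the order of the minimax regret, up to logarithms. The states that matter can be found in near-optimal time before learning begins, so the base algorithm need not be restarted for each new state. Our additive term is of order $\sqrt T$, so the reduction does not preserve faster instance-dependent rates. We leave open whether such rates can also be transferred without loss, and whether the discovery bound extends to policy classes that are not products over states.

## References

- A. Blum and M. Hardt (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- R. Brafman and M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.
- S. Bubeck, D. Ernst and A. Garivier (2013). Optimal discovery with probabilistic expert advice: Finite time analysis and macroscopic optimality. *JMLR* 14.
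- L. Chen, A. Tirinzoni, A. Lazaric and M. Pirotta (2023). Layered state discovery for incremental autonomous exploration. arXiv:2302.03789.
- M. Chen, A. Pacchiano and X. Zhang (2024). State-free reinforcement learning. arXiv:2409.18439.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- C. Jin, T. Jin, H. Luo, S. Sra and T. Yu (2020a). Learning adversarial MDPs with bandit feedback and unknown transition. *ICML*.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020b). Reward-free exploration for reinforcement learning. *ICML*.
- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.
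- H. Lee and M. Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- M. Li and T. Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- N. Littlestone and M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- O. Ridel and A. Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- M. Zhang (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Z. Zhang, Y. Chen, J. D. Lee and S. S. Du (2023). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
- J. Zhu, M. de Carvalho, Z. Yang and F. He (2025). When a reinforcement learning agent encounters unknown unknowns. arXiv:2505.13188.

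## Appendix A. Omitted details for Section 4

### Proof of Proposition 4.1

Allow all policies. Let the first $d+1$ layers form a complete binary tree, in which action 1 moves left and every other action moves right. Add a last layer $\{x,y\}$. This gives $2^{d+1}+1$ states.

In the null MDP, all $2^dA$ leaf–action pairs lead to $x$. Some such pair $z$ is played at most $n/(2^dA)$ times in expectation. Modify $z$ so that it leads to $y$ with probability $2\alpha$.

Couple the runs on the two MDPs so that they agree until $y$ first appears. Then $y$ is visited in the modified MDP with probability at most $2\alpha n/(2^dA)$. In that MDP, every set that omits $y$ has escape probability at least $2\alpha$. Hence $2\alpha n/(2^dA)\ge1/2$, which is the claim. ∎

## Appendix B. Omitted proofs of Section 5

### B.1 Proof of Lemma 5.5

Before the exit, actions and transitions inside $\mathcal K$ have the same probabilities in both MDPs. The probability of exiting from a pair $z$ equals the probability that $z$ leads to the auxiliary state in $\mathcal M_{\mathcal K}$. After the exit, the report follows $\mathcal M_{\mathcal K}$ by construction. So the reported trajectory has the correct law.

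The pruned loss equals $\ell_t$ on $\mathcal K\times\mathcal A$ and zero elsewhere. This preserves the stochastic and oblivious models. An adaptive adversary may also use the unreported parts of earlier trajectories. The conditional law of such a part is determined by $P$, the policy and the reported part. An adversary for $\mathcal M_{\mathcal K}$ can therefore sample it with its own randomness.

Finally,

$$
\ell_t(\pi)-\ell_t^\bot(\pi)=\mathbb E^\pi\sum_{h=1}^H\ell_t(s_h,a_h)\,\mathbf 1\{s_{h'}\notin\mathcal K\text{ for some }h'\le h\},
$$

which lies in $[0,H\,\mathrm{esc}(\mathcal K)]$. ∎

### B.2 Proof of Proposition 5.4

Allow all policies, and let layer 2 be $\{x,y_1,\dots,y_{2T}\}$. Every action at $s_1$ leads to $x$ with probability $1-\rho$ and to each $y_i$ with probability $\rho/(2T)$. Layers $3,\dots,H$ contain two deterministic chains. The bad chain has loss 1 at every step, and all other losses are zero.

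State $x$ leads to the good chain. Each $y_i$ has a secret action, drawn uniformly and independently, that leads to the good chain. Its other actions lead to the bad chain. Let $U$ consist of all states other than the $y_i$. Then $|U|=2H-2$ and $\mathrm{esc}(U)=\rho$, and the best policy has zero loss.

At the start of any episode, at least $T$ of the $y_i$ are unvisited. Their secret actions are still uniform given the history. The learner therefore enters the bad chain with conditional probability at least $\frac\rho2(1-\frac1A)\ge\frac\rho4$. Its expected regret, averaged over the secret actions, is at least $\rho(H-2)T/4$. Some choice of secret actions attains at least this average. ∎

## Appendix C. Omitted proofs of Section 6

We draw all transitions in advance. For each $z\in\mathcal S\times\mathcal A$, let the *tables* $\mathsf X_z(1{:}n)$ and $\mathsf Y_z(1{:}n)$ consist of draws from $P_z$, with all entries of all tables independent. The $l$-th successor appended to $X_z$ is $\mathsf X_z(l)$, and likewise for $Y_z$. Actions are sampled with independent seeds, separate for training and holdout episodes. A pair is visited at most once per episode, so the tables are long enough. This construction does not change the law of the run.

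The test (5) holds whenever $\beta_z\ge\beta_0+m_z$. So on every outcome, $\beta_z\le2(\beta_0+n)\le2^{2L}\beta_0$ by (7). Hence the sequences $(\beta_{z,t})_t$ and $(m_{z,t})_t$ are nondecreasing, with values in

$$
\{\beta_0,2\beta_0,\dots,2^{2L}\beta_0\}\qquad\text{and}\qquad\{0,1,2,4,\dots,2^{2L-1}\},
$$

respectively. We extend them to all $t\le n$ by using the values $\beta_0$ and $0$ before $z$ is known, and by repeating the last value after the run ends.

Call a nondecreasing sequence of length $n$ in the first set a *$\beta$-schedule*, and one in the second set an *$m$-schedule*. Each set has $2L+1$ elements, and a schedule is determined by how often it takes each of the first $2L$ values. The number of schedules of either kind is therefore at most

$$
(n+1)^{2L}\le e^{2L^2}. \tag{11}
$$

### C.1 Proof of Lemma 6.2

Define the *ideal run* by omitting the holdout episodes and the failure check of Step 1, and by computing $\hat P_z^Y$ directly from $\mathsf Y_z(1{:}m_z)$. Until the real run stops, the two runs have the same known sets, sample sizes, numerators and value functions. So it suffices to treat the ideal run. In that run, the table $\mathsf Y_z$ is read only by the test (5) at $z$.

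Fix a pair $z$ and a $\beta$-schedule $\sigma$. The *$(z,\sigma)$-run* is the ideal run with one change: in round $t$, the doubling loop at $z$ is replaced by the assignment $\beta_z\leftarrow\sigma_t$. It has three properties.

1. It never reads $\mathsf Y_z$, so it is independent of $\mathsf Y_z$.
2. It agrees with the ideal run until $z$ becomes known. The event $G_z$ that $z$ becomes known is thus the same for both runs.
3. On any outcome for which $\sigma$ is the $\beta$-schedule of $z$ in the ideal run, the two runs agree throughout. This follows by induction over the steps.

Let $B(z,\sigma,t)$ be the event that the $(z,\sigma)$-run plans in round $t$ with $z$ known and $m_{z,t}>0$, and that in this run

$$
D\big(\mathsf Y_z(1{:}m_{z,t}),P_z,V_t\big)>\beta_0.
$$

Condition on all randomness except $\mathsf Y_z$. By property 1, this fixes $m_{z,t}$ and $V_t$. Lemma 6.1 with $u=3L^2$ and property 2 give

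$$
\mathbb P(B(z,\sigma,t))\le10e^{-3L^2}\,\mathbb P(G_z).
$$

By property 3, a violation of the lemma in the ideal run implies some event $B(z,\sigma,t)$. At most $2NA$ pairs become known, so $\sum_z\mathbb P(G_z)\le2NA$, even if $\mathcal S$ is infinite. Summing over $z$, $\sigma$ and $t$ and using (11), the probability of a violation is at most

$$
2NA\cdot e^{2L^2}\cdot n\cdot10e^{-3L^2}\le20NAn\,e^{-L}.\qquad∎
$$

### C.2 Proof of Lemma 6.3

We take a union bound over short descriptions of the run. A description refers to a state by a table position at which it appears, so the number of descriptions does not depend on $|\mathcal S|$.

**Records.** A *record* $\omega$ consists of:

- an integer $k$ with $1\le k\le2N$;
- for each $i=2,\dots,k$, a pointer $(j_i,a_i,l_i)$ with $j_i<i$, $a_i\in\mathcal A$ and $l_i\le n$, and a round $t_i\le n+1$ (we set $t_1=1$);
- for each $i\le k$ and $a\in\mathcal A$, an $m$-schedule $m^{i,a}$, a $\beta$-schedule $\beta^{i,a}$, and a round $\tau_{i,a}\le n$.

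By (7) and (11), the logarithm of the number of records is at most

$$
L+2N\cdot2L+2NA(4L^2+L)\le NA(8L^2+7L). \tag{12}
$$

Fix a record $\omega$ and a tuple $x=(x_1,\dots,x_k)$ of distinct states in $\mathcal S$ with $x_1=s_1$. Define the event

$$
E_{\omega,x}=\big\{\mathsf X_{(x_{j_i},a_i)}(l_i)=x_i\ \text{ for }i=2,\dots,k\big\}.
$$

For fixed $\omega$, these events are disjoint for different $x$, because the pointers determine $x_2,x_3,\dots$ in turn.

Let $V_t^{\omega,x}$ be the function obtained from Step 2, with no test, using

- the known set $\{x_i:t_i\le t\}$,
- the sample size $m^{i,a}_t$ and the numerator $\beta^{i,a}_t$ at the pair $(x_i,a)$, and
- empirical distributions read from the tables $\mathsf X$.

This function takes values in $[0,1]$. Its restriction to layer $h+1$ depends only on the tables $\mathsf X_z$ of pairs in layers $h+1,\dots,H$.

For $z=(x_i,a)$ and $\tau=\tau_{i,a}$, put

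$$
Z_z=D\big(\mathsf X_z(1{:}m^{i,a}_\tau),P_z,V_\tau^{\omega,x}\big),
$$

with $Z_z=0$ if $m_\tau^{i,a}=0$. Let $Z^{\omega,x}$ be the sum of these $kA$ variables.

**One record.** Condition on an event $E_{\omega,x}$ of positive probability. This fixes $k-1$ specified table entries. All other entries remain independent, with their original laws. Let $r_z$ be the number of fixed entries in $\mathsf X_z$, so that $\sum_zr_z\le2N$.

Reveal the $kA$ tables one at a time, from the last layer to the first. Just before $\mathsf X_z$ is revealed, the variables $Z_{z'}$ of all previously revealed pairs are determined. So is the function $V_\tau^{\omega,x}$ on the layer following $z$. Replacing the fixed entries of $\mathsf X_z$ by fresh draws changes $Z_z$ by at most $2r_z$. Lemma 6.1 therefore gives

$$
\mathbb E\big[e^{Z_z/200}\,\big|\,E_{\omega,x},\ \text{previously revealed tables}\big]\le11e^{r_z/100}.
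$$

By the tower property,

$$
\mathbb E\big[e^{Z^{\omega,x}/200}\,\big|\,E_{\omega,x}\big]\le11^{2NA}e^{2N/100}\le e^{5NA}.
$$

Apply Markov's inequality and sum over the disjoint events $E_{\omega,x}$. This gives

$$
\mathbb P\big(\exists x:\ E_{\omega,x}\text{ holds and }Z^{\omega,x}>1800NAL^2\big)\le e^{NA(5-9L^2)}.
$$

**All records.** By (12), this event occurs for some record with probability at most $e^{NA(-L^2+7L+5)}\le e^{-L}$.

It remains to describe the actual run by a record. Let $x_1,\dots,x_k$ be its known states in order of admission, and let $t_i$ be the round after $x_i$ is admitted. Each $x_i$ with $i\ge2$ was appended to the training list of a pair that was already known, and this supplies its pointer. Take the actual schedules. Let $\tau_{i,a}$ be a round attaining the maximum that defines $D_{(x_i,a)}$, or any round if the sample size is always zero.

For this record $E_{\omega,x}$ holds, and $V_t^{\omega,x}=V_t$ in every round in which the run plans. Hence $Z^{\omega,x}=\sum_zD_z$, which proves the lemma. ∎

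## Appendix D. Proofs of auxiliary lemmas

### D.1 Proof of Lemma 6.1

Let $\sigma^2=\mathrm{Var}_p(V)$ and $\Lambda(\lambda)=\log\mathbb E_pe^{\lambda V}$. For $\lambda\in[0,1]$, the tilted distribution $p_\lambda\propto p\,e^{\lambda V}$ satisfies $p_\lambda\ge p/e$ pointwise. Hence

$$
\Lambda''(\lambda)=\min_c\mathbb E_{p_\lambda}(V-c)^2\ge\sigma^2/e.
$$

For every $j\in\{0,\dots,4\}$ we have $M_j(p,V)=\int_0^1\Lambda'(yj/4)\,dy$. Therefore

$$
M_{j+1}(p,V)-M_j(p,V)\ge\int_0^1\frac y4\cdot\frac{\sigma^2}e\,dy=\frac{\sigma^2}{8e}\qquad(0\le j\le3). \tag{13}
$$

Let $g_0(v)=v$, and let $g_j(v)=\frac4j(e^{jv/4}-1)$ for $1\le j\le4$. On $[0,1]$ we have $1\le g_j'\le e$ and $0\le g_j\le2$. Also $g_j(M_j(p,V))=p\,g_j(V)$. So any two distributions $p$ and $p'$ satisfy

$$
|M_j(p',V)-M_j(p,V)|\le|(p'-p)\,g_j(V)|. \tag{14}
$$

Changing one entry of the list changes $\hat p\,g_j(V)$ by at most $2/m$. By (14), it changes $D$ by at most $2$.

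Since $g_j$ is $e$-Lipschitz, $\mathrm{Var}_p(g_j(V))\le e^2\sigma^2$. Apply Bernstein's inequality for each of the five values of $j$, and use (14). With probability at least $1-10e^{-u}$, for all $j$,

$$
|M_j(\hat p,V)-M_j(p,V)|\le\sqrt{\frac{2e^2\sigma^2u}m}+\frac{4u}{3m}\le\frac{\sigma^2}{8e}+\Big(4e^3+\frac43\Big)\frac um\le\frac{\sigma^2}{8e}+\frac{100u}m.
$$

The middle step uses $\sqrt{ab}\le a+b/4$. Together with (13), this gives $D\le100u$. Finally,

$$
\mathbb Ee^{D/200}=1+\int_0^\infty\tfrac12e^{u/2}\,\mathbb P(D>100u)\,du\le11.\qquad∎
$$

### D.2 Proof of Lemma 6.4

Conditionally on the past,

$$
\mathbb Ee^{I_t}=1+(e-1)\mu_t\le e^{2\mu_t},\qquad \mathbb Ee^{-I_t}=1-(1-1/e)\mu_t\le e^{-\mu_t/2}.
$$

Thus $\exp\sum_{t\le k}(I_t-2\mu_t)$ and $\exp\sum_{t\le k}(\mu_t/2-I_t)$ are nonnegative supermartingales starting at $1$. By Ville's inequality, each of them ever exceeds $e^L$ with probability at most $e^{-L}$. ∎
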